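# Greedy Compression for Distributed PCA with an Optimal Round–Sample Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed principal component analysis (PCA), bandwidth or privacy limits what each node can reveal about its sample. A server can compensate by adapting its requests to earlier replies, but each adaptation costs a round of interaction. We determine the value of these rounds in the spiked covariance model. Suppose the dimension is $d$, the spike has strength $\theta\le1$, and each node sends $k$ bits once. With $R$ rounds, the number of nodes needed to estimate the principal direction to accuracy $\delta$ is
$$
\Theta\left(\frac{d^2}{k\theta^2}\left[R\left(\Big(\frac{d}{k\delta^2}\Big)^{1/R}-1\right)+\frac1{\delta^2}\right]\right),
$$
with no hidden logarithms. The same law holds for $k$ linear measurements, and an analogous one holds under local differential privacy. For one-bit messages and constant accuracy, the cost is $d^3$ with one round, $d^{5/2}$ with two, and $d^2\log d$ with unlimited rounds. The optimal protocol adapts the shared greedy projector and Gaussian probes of the gradient compressor GreedyLore. The lower bound covers arbitrary encoders. It shows that the Fisher information of a message grows at most linearly with what the server already knows.

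## I. Introduction

PCA is often applied to data that never reach a single machine. Phones, sensors or hospitals hold the samples, and a server sees only short or privatized messages. The server may interact with them by announcing what it has learned and asking the next group of nodes a better question. Since every such round adds latency, it is important to know how many rounds a task requires.

This paper considers $n$ nodes that hold independent samples from the spiked covariance model
$$
X\sim\mathcal N(0,\Sigma),\qquad \Sigma=I_d+\theta uu^\top,\qquad \|u\|=1. \tag{1}
$$
Each node sends one constrained message, and the server must estimate $u$ up to sign.

### A. Random and Greedy Compression

A *random* compressor describes the sample along directions fixed in advance. It needs no interaction, but it spends most of the message on directions with little signal. A *greedy* compressor uses directions that earlier messages have shown to be informative, and these must be refreshed as the estimate improves.

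The same choice arises in gradient compression. The GreedyLore algorithm of Chen, He, Li, Jia and Yuan [1] gives all nodes one low-rank projector, chosen greedily from aggregated information. It computes a singular value decomposition (SVD) only rarely. In between, it updates the projector from scalar responses to shared Gaussian probes. We carry this design over to statistical estimation, where one can ask how lazy the updates may be and whether any other design does better.

### B. Limitations in Existing Literature

Existing analyses of constrained PCA treat the two extremes in Table I. Non-interactive methods use about $d^3$ samples [2], [3]. A method that adapts after every sample uses about $d^2$ [4]. Lower bounds for interactive protocols, such as [5]–[7], place no limit on the number of rounds, so they cannot distinguish two rounds from many. To our knowledge, the following question has remained open.

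> **(Question)** How many samples does PCA need when messages are constrained and the server may interact for only $R$ rounds?

**Table I.** Sample sizes for model (1) with constant $\theta$ and accuracy, and privacy level $\varepsilon\le1$. Earlier results are translated to this normalization, and $\widetilde O$ hides logarithms. The last two rows assume $k\le d/2$ and $R\le\lceil\ln(d/k)\rceil$, with $k=1$ for privacy.

| Work | Constraint | Rounds | Sample size |
|---|---|---|---|
| Azizyan et al. [2] | $k$ random linear measurements | $1$ | $\widetilde O(d^3/k^2)$ |
| Wang and Xu [3] | local privacy | $1$ | $\widetilde O(d^3/\varepsilon^2)$ |
| Saad-Falcon et al. [4] | two linear measurements | $n$ | $\widetilde O(d^2)$ |
| **This paper** | $k$ bits or $k$ linear measurements | $R$ | $\Theta\big(Rd\,(d/k)^{1+1/R}\big)$ |
| **This paper** | local privacy | $R$ | $\Theta\big(Rd^{2+1/R}/\varepsilon^2\big)$ |

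### C. Main Challenges

**C1. Arbitrary encoders.** A message may be any function of the sample. Arguments about linear or matrix–vector queries do not cover such messages.

**C2. Information the server already has.** Comparing each message with its law under $\mathcal N(0,I_d)$ credits the protocol for remeasuring a component of $u$ that it already knows. The resulting bound is quadratic in the current information, which is too weak to give the exponent $1/R$.

**C3. The first round.** A random starting direction has squared overlap about $1/d$ with $u$. An optimal protocol must start from $k/d$ without spending a round to get there.

### D. Contributions

- We prove a lower bound for every number of rounds under bit, privacy and linear-measurement constraints (Theorem 1). Its main step bounds the Fisher information of one message by an affine function of the information in earlier messages. This addresses C1 and C2.
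- We give a polynomial-time protocol, **GreedyProbe**, that matches the bound up to an absolute constant (Theorem 2). It computes at most one SVD, after the first-round messages have arrived. This addresses C3.
- As consequences, any fixed number of rounds is polynomially weaker than one more, and a logarithmic overhead remains even with unlimited rounds.

## II. Related Works

### A. Estimation under Information Constraints

For many unstructured estimation problems, interaction does not improve the minimax rate [5], [6]. Acharya, Canonne, Sun and Tyagi [8] showed that it helps for sparse means, and by a polynomial factor for block-sparse means. They consider the same three constraints as we do. Other separations are known for large-margin learning [9] and private vertical federated regression [10]. Gopi et al. [11] study round trade-offs in hypothesis selection.

Our use of Fisher information follows Barnes, Han and Özgür [5]. Their bounds are uniform over the parameter, whereas ours depend on the server's posterior. Converting Fisher information to mutual information by a log-Sobolev inequality appears in [12]. Our change-of-measure step is of the kind used in [13].

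### B. Adaptive Estimation of a Principal Direction

The closest results are [2] and [4]. For linear measurements, the endpoint exponents $d^3$ and $d^2$ should be regarded as known. Lattimore and Hao [14] proved a similar gap in bandit phase retrieval. Dudeja and Hsu [7] proved communication lower bounds for tensor PCA and related models.

Geometric growth of information underlies the lower bounds of Simchowitz, El Alaoui and Recht [15] and of Kacham and Woodruff [16]. Both concern linear queries to one fixed matrix.

Our outer iteration is a noisy power method [17], which is also the basis of PowerSGD [18]. Our initialization uses one-bit covariance estimation, studied in [19].

## III. Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Euclidean norm of an array. The uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^d$ is $\nu$. The letters $C,C_0,C_1,\dots$ denote absolute constants, and the unindexed $C$ may change between uses. A sample from (1) can be written as
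$$
X=Z+\sqrt\theta\,g\,u,\qquad Z\sim\mathcal N(0,I_d),\quad g\sim\mathcal N(0,1)\ \text{independent}. \tag{2}
$$

**Constraints.** A channel $W(y\mid x)$ is *admissible* if it obeys the constraint in force. Each constraint has two parameters, $k$ and $\kappa$.

- *Bits.* The output takes at most $2^k$ values, and $\kappa=1$.
- *Privacy.* The output set is finite and $W(y\mid x)\le e^\varepsilon W(y\mid x')$ for all $x,x',y$. We put $k=\lceil\varepsilon\rceil$ and $\kappa=\min\{1,\varepsilon^2\}$.
- *Linear measurements.* The output consists of $k\ge2$ linear functionals of $x$, and $\kappa=1$.

**Definition 1 ($R$-round protocol).** The nodes are divided in advance into $R$ batches, some possibly empty. Before round $t$, the server assigns an admissible channel to each node of batch $t$. Its choice may depend on public randomness and all earlier messages. Each of these nodes sends one output of its channel. Finally, the server outputs a unit vector $\hat u$. The protocol is *$\delta$-accurate* if
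$$
\mathbb P\big[1-\langle\hat u,u\rangle^2\le\delta^2\big]\ge2/3\qquad\text{for every }u\in\mathbb S.
$$
We write $R=\infty$ when the number of rounds is unrestricted.

**Inequalities on the sphere.** Every smooth $f$ satisfies the Poincaré and log-Sobolev inequalities [20, Chapters 4–5]
$$
\operatorname{Var}_\nu f\le\frac{\mathbb E_\nu\|\nabla f\|^2}{d-1},\qquad
\mathbb E_\nu\Big[f^2\ln\frac{f^2}{\mathbb E_\nu f^2}\Big]\le\frac{2\,\mathbb E_\nu\|\nabla f\|^2}{d-1}. \tag{3}
$$
They hold for the spherical gradient, and therefore also for the Euclidean gradient. By Herbst's argument, if $f$ is $\ell$-Lipschitz, then $f-\mathbb E_\nu f$ is sub-Gaussian with variance proxy $\ell^2/(d-1)$.

**Covariance estimation.** Consider $N$ i.i.d. centered vectors in $\mathbb R^r$ that are sub-Gaussian with an absolute constant. Their empirical covariance has expected operator-norm error at most $C(\sqrt{r/N}+r/N)$ [21, Theorem 6.5].

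## IV. Basic Greedy Estimation Framework

The server holds a unit vector $v_{t-1}$ and uses round $t$ to compute
$$
y_t=(\Sigma-I_d)v_{t-1}+\eta_t=\theta\langle u,v_{t-1}\rangle u+\eta_t,\qquad v_t=y_t/\|y_t\|, \tag{4}
$$
where $\eta_t$ is the estimation error. If $y_t=0$, it chooses $v_t$ arbitrarily.

The signal in (4) is proportional to the current overlap $\langle u,v_{t-1}\rangle$, while the noise level is not. Each round therefore multiplies the overlap by a factor that depends on the batch size. It remains to implement (4) with admissible messages and to find a good $v_0$.

## V. GreedyProbe Algorithm Development

Let $q=\max\{1,\lfloor k/2\rfloor\}$, and let $k_0\ge4$ be the absolute constant from Proposition 3. In each round the nodes share a matrix $P\in\mathbb R^{d\times r}$ with orthonormal columns $p_1,\dots,p_r$. The rank is $r=q$ in the first round if $k\ge k_0$, and $r=1$ in all other cases.

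### A. Shared Projector and Gaussian Probes

A node describes its sample through the signs $b=\operatorname{sign}(P^\top X)$ and through $q$ probes $z_1,\dots,z_q\sim\mathcal N(0,I_d)$. The probes are public and are drawn independently for each node.

**Bits and privacy.** Put $\lambda=1$ for bits and $\lambda=\tanh(\varepsilon/(2k))$ for privacy, so that $\lambda\ge\sqrt\kappa/5$. To *transmit* a sign $s$, the node flips it independently with probability $(1-\lambda)/2$, and the server divides the result by $\lambda$. The received value $\tilde s$ has mean $s$ and magnitude $1/\lambda$. Transmitting at most $k$ signs is admissible, since under privacy $(1+\lambda)/(1-\lambda)=e^{\varepsilon/k}$.

Let $L^2=4d+6\ln(100n)$ and $\bar X=X\mathbf 1\{\|X\|\le L\}$. The node draws independent signs $\xi_j$ with mean $\|\bar X\|/L$ and forms $s_j=\xi_j\operatorname{sign}\langle z_j,X\rangle$. Then $\mathbb E[s_jz_j\mid X]=\sqrt{2/\pi}\,\bar X/L$.

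If $r>1$, the node transmits $b$ and $s_1,\dots,s_q$, and the server computes
$$
\hat X=\sqrt{\frac\pi2}\,\frac Lq\sum_{j=1}^q\tilde s_jz_j,\qquad D=\hat X\,\tilde b^\top. \tag{5}
$$
If $r=1$, the node transmits only the products $bs_j$. From these the server obtains the same $D$, with $\tilde b=b$.

**Linear measurements.** The node reports $P^\top X$ and the values $\langle z_j,X\rangle$. The server sets $\hat X=q^{-1}\sum_j\langle z_j,X\rangle z_j$, $\tilde b=b$ and $D=\hat X\tilde b^\top$. We put $\lambda=1$ in this case.

**Truncation.** The variable $\|X\|^2$ is stochastically dominated by $2\chi_d^2$, and $\mathbb P[\chi_d^2>2d+3x]\le e^{-x}$. Hence no node truncates its sample, except with probability $0.01$. For bits and privacy, we analyze the process in which $\hat X$ is replaced by $\hat X+X-\bar X$. It agrees with the actual protocol outside this event.

> **Proposition 1.** Fix $P$. The vector $\tilde b$ is centered and sub-Gaussian with an absolute constant. Moreover, $\mathbb ED=\mathbb E[Xb^\top]$, and all unit vectors $a,c$ satisfy
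> $$\mathbb E(a^\top Dc)^2\le C_1L^2/(\kappa k).$$

*Proof.* The vector $\tilde b$ is centered because $X$ is symmetric. Its entries are bounded by $5$, since $r>1$ implies $\kappa=1$. Put $w=P^\top u$. Given $g$ in (2), the entries of $\tilde b$ are independent and $|\mathbb E[\tilde b_j\mid g]|\le|gw_j|$. Thus $\langle c,\tilde b\rangle$ is the sum of a term that is sub-Gaussian by Hoeffding's lemma and a term bounded by $|g|$.

Given $X$, the vectors $\hat X$ and $\tilde b$ are independent, with means $X$ and $b$. This gives $\mathbb ED$. The conditional variance $V$ of $\langle a,\hat X\rangle$ is at most $\pi L^2/(2q\lambda^2)$ for bits and privacy, and at most $3\|X\|^2/q$ for linear measurements. By Cauchy–Schwarz,
$$
\mathbb E(a^\top Dc)^2\le\big(\mathbb E(\langle a,X\rangle^2+V)^2\big)^{1/2}\big(\mathbb E\langle c,\tilde b\rangle^4\big)^{1/2}\le C_1L^2/(\kappa k),
$$
where we used $k\le d\le L^2$. ∎

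### B. Removing the Bias of the Signs

Taking signs rescales each column of $\Sigma P$ by an unknown factor. A second group of nodes lets the server undo this exactly. Let $\hat D$ and $\hat D'$ be the averages of $D$ over two disjoint groups of $N$ nodes. For a unit vector $c\in\mathbb R^r$, define
$$
\gamma_j=\frac\pi2\,c_j\,p_j^\top\hat D'e_j\quad(1\le j\le r),\qquad y=\hat D\gamma-Pc. \tag{6}
$$

> **Proposition 2.** Fix $P$ and $c$, and suppose $\sigma^2:=C_1L^2/(\kappa kN)\le1$. Then $y=\theta\langle u,Pc\rangle u+\eta$, where $\mathbb E\langle a,\eta\rangle^2\le16\sigma^2$ for every unit vector $a$.

*Proof.* Write $\bar D=\mathbb ED$, $\bar\gamma=\mathbb E\gamma$ and $\omega_j^2=p_j^\top\Sigma p_j\in[1,2]$. Gaussian regression gives $\mathbb E[X\mid p_j^\top X]=\Sigma p_j(p_j^\top X)/\omega_j^2$. Therefore
$$
\bar De_j=\sqrt{2/\pi}\;\Sigma p_j/\omega_j,\qquad \bar\gamma_j=\sqrt{\pi/2}\;c_j\omega_j.
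$$
It follows that $\bar D\bar\gamma=\Sigma Pc$, $\|\bar D\|\le2$ and $\|\bar\gamma\|^2\le\pi$. Hence
$$
\eta=(\hat D-\bar D)\gamma+\bar D(\gamma-\bar\gamma).
$$
The two terms are uncorrelated, because $\hat D$ is independent of $\gamma$. Proposition 1 gives $\mathbb E\|\gamma-\bar\gamma\|^2\le(\pi/2)^2\sigma^2\le2.5\sigma^2$. Using it again conditionally on $\gamma$,
$$
\mathbb E\langle a,\eta\rangle^2\le\sigma^2(\pi+2.5\sigma^2)+10\sigma^2\le16\sigma^2.\qquad∎
$$

### C. A Single SVD at No Cost in Rounds

The messages depend on $P$ but not on $c$. The server may therefore choose $c$ after receiving them. It takes $c$ to be a leading unit eigenvector of the average $\hat S$ of $\tilde b\tilde b^\top$ over a third group of $N$ nodes. When $r=1$, it takes $c=1$.

> **Proposition 3.** There are absolute constants $k_0,C_0,C_2$ with the following property. If the first-round $P$ is uniformly random and $N\ge C_2d^2/(k\theta^2)$, then
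> $$\mathbb P\big[\langle u,Pc\rangle^2\ge k/(C_0d)\big]\ge0.9.$$

*Proof.* The vector $w=P^\top u$ is distributed as the first $r$ coordinates of a uniform unit vector. We have $\mathbb P[\chi_d^2>100d]\le0.01$ and $\mathbb P[\chi_r^2<10^{-4}r]\le0.02$. Hence $\|w\|^2\ge10^{-6}r/d$ with probability at least $0.97$. This settles the case $k<k_0$.

Now let $k\ge k_0$, so that $r\ge k/3$. The vector $w/\|w\|$ is uniform on the unit sphere of $\mathbb R^r$. For large enough $k_0$, it follows that $\|w\|_\infty^2\le\|w\|^2/100$ with probability at least $0.99$. Fix a $P$ with both properties.

Put $w_j'=w_j/\sqrt{1+\theta w_j^2}$. The arcsine law for Gaussian signs gives
$$
\mathbb E\,\tilde b_i\tilde b_j=\tfrac2\pi\arcsin(\theta w_i'w_j')\quad(i\ne j),\qquad \mathbb E\,\tilde b_j^2=\lambda^{-2}.
$$
Start from the matrix with off-diagonal entries $\arcsin(\theta w_i'w_j')$ and zero diagonal, and make three changes:

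1. Replace $\arcsin x$ by $x$, using $|\arcsin x-x|\le|x|^3$.
2. Insert the diagonal entries $\theta w_j'^2$.
3. Replace $w'$ by $w$, using $\|w'-w\|\le\|w\|_\infty^2/2$.

Each change has operator norm at most $\theta\|w\|_\infty^2$. Consequently,
$$
\big\|\mathbb E\hat S-\lambda^{-2}I_r-\tfrac2\pi\theta ww^\top\big\|\le2\theta\|w\|_\infty^2\le\theta\|w\|^2/50.
$$
Covariance estimation gives $\mathbb E\|\hat S-\mathbb E\hat S\|\le C\theta r/(d\sqrt{C_2})$. For large $C_2$, Markov's inequality bounds this error by $\theta\|w\|^2/50$ with probability at least $0.99$.

On that event, comparing the quadratic form of $\hat S$ at $c$ and at $w/\|w\|$ gives $\langle c,w\rangle^2\ge(1-\pi/25)\|w\|^2$. Since $\langle u,Pc\rangle=\langle w,c\rangle$, the claim follows. ∎

### D. GreedyProbe Algorithm

**Algorithm 1: GreedyProbe**

*Input:* number of rounds $\rho$ and group sizes $N_1,\dots,N_\rho$.

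1. Draw $P$ uniformly, with rank $q$ if $k\ge k_0$ and rank $1$ otherwise.
2. For $t=1,\dots,\rho$:
   - Broadcast $P$ and collect messages from three new groups of $N_t$ nodes.
   - Compute $c$ from the first group, as in Section V-C.
   - Compute $y_t$ from the other two groups by (6).
   - Set $v_t=y_t/\|y_t\|$ and $P\leftarrow v_t$.
3. Return $\hat u=v_\rho$.

This implements (4), with $v_0=Pc$ taken from the first round.

## VI. Sample Complexity Analysis

Throughout this section, let
$$
\Lambda=\frac d{k\delta^2},\qquad \Phi_R=R\big(\Lambda^{1/R}-1\big)+\frac1{\delta^2},\qquad \Phi_\infty=\ln\Lambda+\frac1{\delta^2}.
$$
Assumption 1 fixes the parameter range. Assumption 2 excludes exponentially small parameters and is needed only for the upper bound.

**Assumption 1.** $d\ge12$, $k\le d$, $0<\theta\le1$ and $0<\delta^2\le1/2$.

**Assumption 2.** $\theta\ge e^{-d}$ and $\delta\ge e^{-d}$. Under privacy, also $\varepsilon\ge e^{-d}$.

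> **Theorem 1 (Lower bound).** Suppose Assumption 1 holds and $1\le R\le\infty$. Under each of the three constraints, every $\delta$-accurate $R$-round protocol uses
> $$n\ge\frac1C\cdot\frac{d^2}{\kappa k\theta^2}\,\Phi_R$$
> nodes, even if $\theta$ is known.

> **Theorem 2 (Optimality of GreedyProbe).** Suppose Assumptions 1 and 2 hold and $1\le R\le\infty$. Under each of the three constraints, GreedyProbe with suitable group sizes is $\delta$-accurate, runs for at most $R$ rounds, and uses
> $$n\le C\cdot\frac{d^2}{\kappa k\theta^2}\,\Phi_R$$
> nodes.

**Remark 1.** For constant $k,\kappa,\theta,\delta$ and $R$, the sample complexity is $\Theta(d^{2+1/R})$. A random compressor is a one-round protocol. Under any of the three constraints it needs order $d^3/(\kappa k^2\theta^2\delta^2)$ samples, however it is designed.

**Remark 2.** For constant $\delta$, unlimited rounds give the sample complexity $\Theta\big(d^2\ln(2d/k)/(\kappa k\theta^2)\big)$. The logarithmic warm-up of power-type methods is therefore unavoidable. Coming within a constant factor of this rate requires $\Theta(\ln(2d/k))$ rounds.

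**Remark 3.** High accuracy reduces the need for interaction. If $\delta^2\le k/d$, then $\Phi_2\le3/\delta^2$. Two rounds are then optimal, while one round is worse by a factor of order $d/k$.

## VII. Conclusion

We determined, up to absolute constants, how rounds, message size, privacy and accuracy govern the sample complexity of distributed PCA. A shared greedy projector, refreshed from Gaussian probes after a single SVD, attains the whole trade-off.

The results concern one spike of strength at most one, with one sample and one message per node and batch sizes fixed in advance. We do not settle the cases of several spikes, strong spikes, several samples per node, or nodes that speak more than once.

## References

[1] C. Chen, Y. He, P. Li, W. Jia and K. Yuan, "Greedy low-rank gradient compression for distributed learning with convergence guarantees," arXiv:2507.08784, 2025.

[2] M. Azizyan, A. Krishnamurthy and A. Singh, "Extreme compressive sampling for covariance estimation," *IEEE Trans. Inf. Theory*, 2018.

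[3] D. Wang and J. Xu, "Principal component analysis in the local differential privacy model," *Theor. Comput. Sci.*, 2020.

[4] A. Saad-Falcon, B. Ancelin and J. Romberg, "Global convergence of adaptive sensing for principal eigenvector estimation," preprint, 2025.

[5] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *JMLR*, 2020.

[6] J. Acharya, C. Canonne, Z. Sun and H. Tyagi, "Unified lower bounds for interactive high-dimensional estimation under information constraints," *NeurIPS*, 2023.

[7] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," *Ann. Statist.*, 2024.

[8] J. Acharya, C. Canonne, Z. Sun and H. Tyagi, "The role of interactivity in structured estimation," *COLT*, 2022.

[9] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," *STOC*, 2020.

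[10] A. Auddy, T. T. Cai and A. Chakraborty, "Interaction and minimax rates in differentially private vertical federated linear regression," arXiv:2612.06230, 2026.

[11] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu and H. Zhang, "Locally private hypothesis selection," *COLT*, 2020.

[12] E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade, "A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors," *ISIT*, 2019.

[13] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NeurIPS*, 2017.

[14] T. Lattimore and B. Hao, "Bandit phase retrieval," *NeurIPS*, 2021.

[15] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[16] P. Kacham and D. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," *NeurIPS*, 2023.

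[17] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *NeurIPS*, 2014.

[18] T. Vogels, S. P. Karimireddy and M. Jaggi, "PowerSGD: Practical low-rank gradient compression for distributed optimization," *NeurIPS*, 2019.

[19] S. Dirksen, J. Maly and H. Rauhut, "Covariance estimation under one-bit quantization," *Ann. Statist.*, 2022.

[20] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[21] M. J. Wainwright, *High-Dimensional Statistics*, Cambridge University Press, 2019.

## Appendix A. Proofs for the Main Theorems

**Notation.** For a channel $W$, let $p_W(y\mid u)$ be the probability, or density, of output $y$ when the input is (2). This is defined for all $u\in\mathbb R^d$. For each $y$, it is either identically zero or smooth and positive, and we discard outputs of the first kind. The trace of the Fisher information is
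$$
j_W(u)=\mathbb E\big[\|\nabla_u\ln p_W(Y\mid u)\|^2\,\big|\,u\big].
$$
We use four lemmas, proved in Appendix B.

**Lemma 1 (Conditional moments).** Let $Y$ be the output of a bit-constrained or private channel on input $Z\sim\mathcal N(0,I_d)$. Put $\mu_Y=\mathbb E[Z\mid Y]$ and $M_Y=\mathbb E[ZZ^\top-I_d\mid Y]$. For every unit vector $v$,
$$
\mathbb E\big[\|M_Y\|_F^2+\|\mu_Y\|^4\big]\le C\kappa k^2,\qquad
\mathbb E\big[\|M_Yv\|^2+\|\mu_Y\|^2\langle\mu_Y,v\rangle^2\big]\le C\kappa k.
$$

**Lemma 2 (Change of measure).** If $f$ is $\ell$-Lipschitz on $\mathbb S$, then every distribution $Q$ on $\mathbb S$ satisfies
$$
\mathbb E_Qf^2\le2\,\mathbb E_\nu f^2+\frac{8\ell^2}{d-1}\big(\mathrm{KL}(Q\|\nu)+1\big).
$$

**Lemma 3 (Information in one message).** For every admissible channel $W$ and every distribution $Q$ on $\mathbb S$,
$$
\mathbb E_{u\sim Q}\,j_W(u)\le C_3\theta^2\kappa k\,\min\Big\{1,\ \frac{k+\mathrm{KL}(Q\|\nu)}d\Big\}.
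$$

**Lemma 4 (Consequences of small Fisher information).** Suppose Assumption 1 holds and $u\sim\nu$. Let $T$ have a likelihood $p(T\mid u)$ that is smooth and positive in $u$. Put $J=\mathbb E\|\nabla_u\ln p(T\mid u)\|^2$.

1. The mutual information satisfies $I(u;T)\le J/(2(d-1))$.
2. If some unit vector $\hat u(T)$ satisfies $\mathbb P[1-\langle\hat u,u\rangle^2\le\delta^2]\ge2/3$, then $J\ge d^2/(24\delta^2)$.

### Proof of Theorem 1

First let $R$ be finite, with batch sizes $n_1,\dots,n_R$. Draw $u\sim\nu$. Fix the public randomness, including any used by the server, so that the success probability under this prior is at least $2/3$.

Let $T_t$ be the messages of the first $t$ rounds. Define $J_t$ from $T_t$ as in Lemma 4, and put $K_t=J_t/(2(d-1))$. Then $K_0=0$ and $I(u;T_t)\le K_t$.

The likelihood of $T_t$ is a product of one factor $p_{W_i}(Y_i\mid u)$ per node, where $W_i$ is determined by the messages of earlier rounds. Given $u$, the scores of these factors are martingale differences. Therefore
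$$
J_t-J_{t-1}=\sum_{i\in\text{batch }t}\mathbb E\,j_{W_i}(u). \tag{7}
$$

Condition on $T_{t-1}$, which fixes $W_i$. Apply Lemma 3 with $Q$ equal to the posterior law of $u$. The expectation of $\mathrm{KL}(Q\|\nu)$ is $I(u;T_{t-1})\le K_{t-1}$. With $G_t=C_3\theta^2\kappa kn_t/d^2$, equation (7) gives
$$
K_t-K_{t-1}\le G_t(k+K_{t-1}),\qquad J_t-J_{t-1}\le G_td^2.
$$
Put $G=\sum_tG_t=C_3\theta^2\kappa kn/d^2$. Iterating and using the AM–GM inequality,
$$
k+K_R\le k\prod_{t=1}^R(1+G_t)\le k\Big(1+\frac GR\Big)^R,\qquad J_R\le Gd^2. \tag{8}
$$

Lemma 4 gives $J_R\ge d^2/(24\delta^2)$, and hence $K_R\ge d/(48\delta^2)$. Combining these with (8),
$$
G\ge\frac1{24\delta^2}\ge\frac1{12},\qquad \Lambda\le48\Big(1+\frac GR\Big)^R.
$$
Since $48^{1/R}\le1+47/R$, we obtain
$$
R(\Lambda^{1/R}-1)\le47+48G\le612\,G.
$$
Thus $\Phi_R\le636\,G$, which is the claimed bound.

A protocol with unlimited rounds has at most $n$ nonempty rounds. Since $\Phi_n\ge\Phi_\infty$, this also proves the case $R=\infty$. ∎

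### Proof of Theorem 2

**Parameters.** Let $\rho=\min\{R,\lceil\ln\Lambda\rceil\}$. Assumption 2 gives $\rho\le3d$. For a large absolute constant $A\ge2$, put $\Gamma=A\Lambda^{1/\rho}$ and
$$
\Gamma_t=\Gamma\ \ (t<\rho),\qquad \Gamma_\rho=\Gamma+\frac A{\delta^2},\qquad N_t=\Big\lceil\frac{64C_1L^2d\,\Gamma_t}{\kappa k\theta^2}\Big\rceil.
$$

**Number of nodes.** If $R\le\ln\Lambda$, then $\Lambda^{1/R}\ge e$, so $\rho\Lambda^{1/\rho}\le2\Phi_R$. Otherwise, $\Lambda\ge2$ gives $\rho\Lambda^{1/\rho}\le e(1+\ln\Lambda)\le7\Phi_R$. The algorithm therefore needs
$$
3\sum_tN_t\le C\,\frac{d\,(d+\ln n)}{\kappa k\theta^2}\,\Phi_R
$$
nodes. By Assumption 2, the logarithm of $d^2\Phi_R/(\kappa k\theta^2)$ is $O(d)$. Taking $n$ to be a large enough constant multiple of this quantity supplies the required nodes.

**One round.** Let $\alpha_t=\langle u,v_t\rangle$ and $\tau_t=\alpha_t^{-2}-1$, the squared tangent of the angle to $u$. For large $A$, Proposition 3 applies. The event $\mathcal E_0=\{\tau_0\le C_0d/k\}$ then has probability at least $0.9$. Define
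$$
\mathcal E_t=\mathcal E_{t-1}\cap\big\{|\langle u,\eta_t\rangle|\le\theta|\alpha_{t-1}|/2\big\}.
$$
Condition on everything that determines $P$ and $c$ in round $t$. Proposition 2 gives $\mathbb E\langle a,\eta_t\rangle^2\le\theta^2/(4d\Gamma_t)$ for every unit vector $a$.

On $\mathcal E_{t-1}$, Markov's inequality bounds the conditional probability that $\mathcal E_t$ fails by $(1+\tau_{t-1})/(d\Gamma_t)$. On $\mathcal E_t$, equation (4) gives
$$
\tau_t\le4\|\eta_t\|^2(1+\tau_{t-1})/\theta^2,
$$
and the right side has conditional mean at most $(1+\tau_{t-1})/\Gamma_t$.

**All rounds.** Set $\beta_0=C_0d/k$ and $\beta_t=(1+\beta_{t-1})/\Gamma_t$. Induction gives
$$
\mathbb E[\tau_t\mathbf 1_{\mathcal E_t}]\le\beta_t,\qquad
\mathbb P[\mathcal E_{t-1}\setminus\mathcal E_t]\le\frac{\beta_t}d,\qquad
\beta_t\le\frac{\beta_0}{\Gamma^t}+\frac2\Gamma.
$$
Using $\rho\le3d$ and $\Gamma^\rho\ge A\Lambda$, we obtain
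$$
\sum_{t=1}^\rho\frac{\beta_t}d\le\frac{2C_0+6}A,\qquad
\beta_\rho\le\frac2{\Gamma_\rho}+\frac{\beta_0}{\Gamma^\rho}\le\frac{(2+C_0)\delta^2}A.
$$
Finally, $1-\alpha_\rho^2\le\tau_\rho$. Apply Markov's inequality to $\tau_\rho\mathbf 1_{\mathcal E_\rho}$ and add the probability of truncation. The total failure probability is at most $0.1+0.01+(3C_0+8)/A$, which is below $1/3$ for large $A$. ∎

## Appendix B. Missing Proofs

### Proof of Lemma 1

Given $Y=y$, the law of $Z$ has density $W(y\mid z)/\mathbb P[Y=y]$ with respect to the standard Gaussian law. This density is at most $e^{H_y}$, where $H_y=\ln(1/\mathbb P[Y=y])$ for bits and $H_y=k$ for privacy. In both cases,
$$
\mathbb P[H_Y>k+x]\le e^{-x}\qquad(x\ge0). \tag{9}
$$
For bits, this follows by summing over at most $2^k$ outputs, each of probability below $e^{-k-x}$. Jensen's inequality gives
$$
\mathbb E[f(Z)\mid Y=y]\le H_y+\ln\mathbb Ee^{f(Z)}. \tag{10}
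$$

*First bound.* Taking $f(z)=\langle\mu_y,z\rangle$ in (10) gives $\|\mu_y\|^2\le2H_y$.

Next let $B$ be symmetric with $\|B\|_F=1$, and take $f(z)=(z^\top Bz-\operatorname{tr}B)/4$. A standard Gaussian $g$ satisfies $\ln\mathbb Ee^{x(g^2-1)}\le2x^2$ for $|x|\le1/4$. Diagonalizing $B$ therefore gives $\ln\mathbb Ee^{f(Z)}\le1/8$. Hence $\|M_y\|_F\le4H_y+1/2$. By (9),
$$
\mathbb E\big[\|M_Y\|_F^2+\|\mu_Y\|^4\big]\le Ck^2,\qquad \mathbb E\|\mu_Y\|^2\le2(k+1). \tag{11}
$$

*Second bound.* Write $Z=\zeta v+Z_\perp$ with $Z_\perp\perp v$. Then
$$
(ZZ^\top-I_d)v=(\zeta^2-1)v+\zeta Z_\perp.
$$
For fixed $\zeta$, the message is the output of an admissible channel applied to the standard Gaussian vector $Z_\perp$. Jensen's inequality and the second part of (11), applied conditionally on $\zeta$, give
$$
\mathbb E\|M_Yv\|^2\le2+\mathbb E\Big[\zeta^2\,\big\|\mathbb E[Z_\perp\mid Y,\zeta]\big\|^2\Big]\le2+2(k+1).
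$$
Also $\langle\mu_Y,v\rangle^2\le\mathbb E[\zeta^2\mid Y]$. By (9) and Cauchy–Schwarz,
$$
\mathbb E\big[\|\mu_Y\|^2\langle\mu_Y,v\rangle^2\big]\le2\,\mathbb E[H_Y\zeta^2]\le2k+2\sqrt6.
$$
This proves the lemma when $\kappa=1$.

*Privacy with $\varepsilon<1$.* Here $k=1$, and the conditional density differs from $1$ by at most $2\varepsilon$. Thus $|\mathbb E[f(Z)\mid Y]|\le2\varepsilon(\mathbb Ef^2)^{1/2}$ for every centered $f$. Linear and quadratic choices of $f$ give $\|\mu_Y\|\le2\varepsilon$ and $\|M_Y\|_F\le2\sqrt2\,\varepsilon$. Both bounds follow with $\kappa=\varepsilon^2$. ∎

### Proof of Lemma 2

Put $\bar f=f-\mathbb E_\nu f$ and $s^2=\ell^2/(d-1)$. For an independent standard Gaussian $g$, sub-Gaussianity gives
$$
\mathbb E_\nu e^{\bar f^2/(4s^2)}=\mathbb E_g\mathbb E_\nu e^{g\bar f/(\sqrt2s)}\le\mathbb Ee^{g^2/4}=\sqrt2.
$$
The Donsker–Varadhan inequality then yields $\mathbb E_Q\bar f^2\le4s^2(\mathrm{KL}(Q\|\nu)+\ln\sqrt2)$. The claim follows from $f^2\le2\,\mathbb E_\nu f^2+2\bar f^2$. ∎

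### Proof of Lemma 3

**Bits and privacy.** Since $X$ is symmetric, replacing $W(y\mid x)$ by $\frac12(W(y\mid x)+W(y\mid-x))$ does not change $p_W$. The new channel is admissible, so we may assume that $W$ is even in $x$. For $m\in\mathbb R^d$, define
$$
F_y(m)=\mathbb E\,W(y\mid Z+m),\qquad h(m)=\big(\sqrt{F_y(m)}\big)_y,\qquad \psi(m)=\|\nabla h(m)\|_F.
$$
Each $F_y$ is smooth, positive and even, with bounded derivatives.

*Step 1: second derivatives.* Let $\mu_y$ and $M_y$ be the conditional moments for the admissible channel $z\mapsto W(\cdot\mid z+m)$. Differentiating the Gaussian density gives $\nabla F_y=F_y\mu_y$ and $\nabla^2F_y=F_yM_y$. Therefore
$$
\nabla^2h_y=\sqrt{F_y}\,\big(\tfrac12M_y-\tfrac14\mu_y\mu_y^\top\big).
$$
By Lemma 1, for every $m$ and every unit vector $v$,
$$
\sum_y\|\nabla^2h_y(m)\|_F^2\le C\kappa k^2,\qquad \sum_y\|\nabla^2h_y(m)v\|^2\le C\kappa k. \tag{12}
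$$

*Step 2: first derivatives.* Fix $s\in\mathbb R$. By the second bound in (12), the map $u\mapsto\psi(su)$ is $|s|\sqrt{C\kappa k}$-Lipschitz on $\mathbb R^d$. Since $h$ is even, $\nabla h$ is odd. In particular $\psi(0)=0$, so $\psi(su)^2\le Cs^2\kappa k$ on $\mathbb S$.

Oddness also implies that every entry of $\nabla h(su)$ has mean zero under $\nu$. Apply the Poincaré inequality to each entry and sum. The first bound in (12) gives
$$
\mathbb E_\nu\,\psi(su)^2\le\frac{Cs^2\kappa k^2}{d-1}.
$$
Together with Lemma 2, these facts yield
$$
\mathbb E_Q\,\psi(su)^2\le Cs^2\kappa k\,\min\Big\{1,\ \frac{k+\mathrm{KL}(Q\|\nu)}d\Big\}. \tag{13}
$$

*Step 3: the spiked model.* By (2), $p_W(y\mid u)=\mathbb E_gF_y(\sqrt\theta gu)$. Cauchy–Schwarz gives
$$
j_W(u)=\sum_y\frac{\big\|\mathbb E_g[\sqrt\theta g\,\nabla F_y(\sqrt\theta gu)]\big\|^2}{\mathbb E_gF_y(\sqrt\theta gu)}\le4\,\mathbb E_g\big[\theta g^2\,\psi(\sqrt\theta gu)^2\big].
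$$
Apply (13) with $s=\sqrt\theta g$ and use $\mathbb Eg^4=3$.

**Linear measurements.** The output is equivalent to $P^\top X$, where $P$ has at most $k$ orthonormal columns. It is a centered Gaussian vector with covariance $S=I+\theta ww^\top\succeq I$, where $w=P^\top u$. Hence
$$
j_W(u)=\frac12\sum_{i=1}^d\operatorname{tr}\big[(S^{-1}\partial_{u_i}S)^2\big]\le\frac12\sum_{i=1}^d\|\partial_{u_i}S\|_F^2\le2\theta^2k\,\|P^\top u\|^2.
$$
On $\mathbb S$, the function $\|P^\top u\|$ is $1$-Lipschitz and bounded by $1$. Its mean square under $\nu$ is at most $k/d$. Lemma 2 completes the proof. ∎

### Proof of Lemma 4

For part 1, apply the log-Sobolev inequality in (3) to $u\mapsto\sqrt{p(T\mid u)}$, and sum or integrate over $T$. The left side becomes $I(u;T)$, and the right side becomes $J/(2(d-1))$.

For part 2, fix $T$. Put $\alpha=\langle\hat u,u\rangle$ and $s^2=1-\alpha^2$. As a function of $u\in\mathbb S$, the overlap satisfies $\|\nabla_{\mathbb S}\alpha\|^2=s^2$ and $\Delta_{\mathbb S}\alpha=-(d-1)\alpha$. Define
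$$
V=\frac{\alpha\,\nabla_{\mathbb S}\alpha}{\delta^2+s^2},\qquad \phi=\frac{\alpha^2}{\delta^2+s^2}.
$$
Then $\|V\|^2\le\phi$, and
$$
-\operatorname{div}_{\mathbb S}V=(d-1)\phi-\frac{s^2}{\delta^2+s^2}(1+2\phi)\ge(d-3)\phi-1.
$$
Multiply by $p(T\mid u)$, integrate by parts on the sphere, and sum or integrate over $T$. By Cauchy–Schwarz,
$$
(d-3)\,\mathbb E\phi-1\le\mathbb E\langle V,\nabla_u\ln p(T\mid u)\rangle\le\sqrt{J\,\mathbb E\phi}.
$$
On the success event, $\alpha^2\ge1/2$ and $s^2\le\delta^2$. Hence $\mathbb E\phi\ge1/(6\delta^2)\ge1/3$. The left side above is therefore at least $(d-6)\,\mathbb E\phi\ge\frac d2\,\mathbb E\phi$. We conclude that
$$
J\ge\frac{d^2}4\,\mathbb E\phi\ge\frac{d^2}{24\delta^2}.\qquad∎
$$
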